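\documentclass{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sm}{\mathcal{S}}
\DeclareMathOperator{\sat}{sat}

\title{\bf Adaptive Sliding Mode Battery Charging for the More Electric Aircraft Is Globally Stable at Every Adaptation Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the More Electric Aircraft a bidirectional converter recharges the battery and lets it relieve the generator during overloads. Cavallo, Canciello and Russo proposed an adaptive sliding mode controller for this converter, and proved local stability under a priori state bounds and restrictions on the gains. For their model, with ideal switching and an unknown constant resistive load, we prove that the same current controller is globally asymptotically stable for every feasible charging current and every positive adaptation gain. No state bound and no condition on the inductance or the capacitances is needed. The range of references is exact: for each feasible discharging current, the loop with an unsaturated integrator has a periodic orbit at all large gains. With a saturated, rate-limited integrator and under explicit inequalities, we also prove global stability of generator current limitation and of a supervisor that switches between the two objectives without estimating regions of attraction. On the published circuit data, the load-independent bound obtained for the voltage gain is within $10\%$ of the best possible.
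\end{abstract}

\section{Introduction}
Every kilogram of generating equipment has to be carried for the whole life of an aircraft. As hydraulic and pneumatic devices give way to electric ones in the More Electric Aircraft (MEA), it pays to size the generator for the sustained demand and to draw the peaks from the battery. The two sources sit on different DC buses, typically at $270$\,V and $28$\,V, joined by a Buck-Boost Converter Unit (BBCU). The controller of this unit has two tasks. Normally it charges the battery at a constant current, and during an overload it holds the generator current at its limit. Since the load is unknown and can jump, stability near an operating point is not enough.

Supervised sliding mode controllers for the BBCU were developed in~\cite{CCG17,CCG18}. The low-level loops of~\cite{CCG18} are globally exponentially stable, but the slope of their sliding manifold is computed from the load and the circuit parameters. Cavallo, Canciello and Russo~\cite{CCR20} removed this dependence by obtaining the slope as the integral of the regulation error. Their main result~\cite[Theorem~1]{CCR20} concerns current control. It assumes that the state stays in a box on which the two bus voltages are separated, it bounds the slope, and it confines the adaptation gain to a window. The stability established in its proof is local. Their result on voltage control~\cite[Theorem~2]{CCR20} is local too, so their supervisor has to consult estimates of the Region of Attraction (ROA) and sometimes to relax the current limit. Adaptive sliding manifolds for the two tasks are studied further in~\cite{CCLR20}. Russo and Cavallo~\cite{RC23} analyse the converter through input-to-state stability and propose a different controller, which combines second order sliding modes with uniting control.

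Large-signal results are also available outside the aeronautic literature. Passivity-based controllers~\cite{SV92,HOLE10,ZBOM21} give global stability, but the output they feed back is built from the desired equilibrium, which must be known or estimated for exact regulation. Plain integral action needs no such knowledge, but its general nonlinear theory~\cite{DL85,SP21,LW23} requires a small gain. To our knowledge, global stability of the adaptive loop of~\cite{CCR20} has not been proved before.

Our main result, Theorem~\ref{thm:current}, shows that for battery charging this loop is globally asymptotically stable at every gain. Of the hypotheses of~\cite[Theorem~1]{CCR20}, only feasibility of the reference is kept. For discharging references the loop is still locally exponentially stable at every gain, but with an unsaturated integrator it loses global stability at large gains. The main idea is to measure the energy of the error from a moving comparison state, generated by a scalar relay system that shares the adaptive slope of the controller. This system is used only in the proof. Theorems~\ref{thm:bounded} and~\ref{thm:super} then give global results for voltage control and for the supervised system. They require a saturated integrator, bounds on the gains and, in their explicit form, a limit on the adaptation rate.

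Section~\ref{sec:model} recalls the model. Section~\ref{sec:control} contains the results, in three parts devoted to structural properties, low-level control and high-level control. Section~\ref{sec:num} evaluates the conditions on the data of~\cite{CCR20}, and Section~\ref{sec:concl} concludes.

\section{BBCU Model}\label{sec:model}
We use the circuit of~\cite{CCR20}. On the high voltage (HV) side, a generator $E_H$ with internal resistance $R_H$ feeds a load $R_D$ and a capacitor $C_H$. On the low voltage side, a battery $E_L$ with internal resistance $R_L$ is in parallel with a capacitor $C_L$. Two complementary switches and an inductor $L$ join the two sides. All parameters are positive constants. Set
\[
R=\frac{R_DR_H}{R_D+R_H},\qquad E=\frac{R_D}{R_D+R_H}E_H .
\]
As in~\cite{CCR20}, we assume throughout that $E>E_L$. With $x_1$ the inductor current, $x_2$ and $x_3$ the voltages of $C_H$ and $C_L$, and $u$ the switch position, the model is
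\begin{equation}\label{eq:plant}
\begin{aligned}
L\dot x_1&=ux_2-x_3,\\
C_H\dot x_2&=(E-x_2)/R-ux_1,\\
C_L\dot x_3&=x_1-(x_3-E_L)/R_L .
\end{aligned}
\end{equation}
We abbreviate it as $Q\dot x=F(x,u)$, with $Q=\operatorname{diag}(L,C_H,C_L)$. The generator current is $I_g=(E_H-x_2)/R_H$, so a limit $I_g\le I_{OL}$ is equivalent to $x_2\ge\bar x_2:=E_H-R_HI_{OL}$.

A current reference $\bar x_1$ is \emph{feasible} if it lies strictly between the steady-state currents for $u\equiv0$ and $u\equiv1$:
\begin{equation}\label{eq:feas}
-\frac{E_L}{R_L}<\bar x_1<\frac{E-E_L}{R+R_L}.
\end{equation}
Positive references charge the battery.

\section{BBCU Control}\label{sec:control}
All the controllers below use the sliding function and the relay of~\cite{CCR20},
\begin{equation}\label{eq:relay}
\sigma=kx_2-x_1,\qquad u\in H(\sigma),\qquad
H(\sigma)=\begin{cases}\{0\},&\sigma<0,\\ [0,1],&\sigma=0,\\ \{1\},&\sigma>0.\end{cases}
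\end{equation}
The value $H(0)$ accounts for sliding motions, in the sense of Filippov, on the manifold $\Sm=\{\sigma=0\}$. The slope $k$ evolves in a closed interval $\K$ with endpoints $-\infty\le k^-<k^+\le\infty$ according to
\begin{equation}\label{eq:adapt}
\dot k=\Pi(k,w(x)).
\end{equation}
Here $\Pi(k,w)=0$ if $k=k^+$ and $w>0$, or if $k=k^-$ and $w<0$, and $\Pi(k,w)=w$ otherwise. Thus $\K=\R$ gives a plain integrator, and a compact $\K$ gives the saturated one suggested in~\cite[Remark~1]{CCR20}. The Lipschitz function $w$ depends on the control objective.

A solution is a locally absolutely continuous $(x,k)$ with values in $\R^3\times\K$ that satisfies \eqref{eq:plant}, \eqref{eq:relay} and \eqref{eq:adapt} almost everywhere, for some measurable $u$. Solutions exist from every initial state~\cite{Fil88,AC84}, and they extend to all $t\ge0$ because the right-hand side grows at most linearly. We do not need uniqueness, since the stability statements refer to all solutions. Relations between derivatives are understood almost everywhere.

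\subsection{Structural Properties of the BBCU}
For $e\in\R^3$ let
\[
\En(e)=\tfrac12e^TQe,\qquad D(e)=\left(e_2^2/R+e_3^2/R_L\right)^{1/2}.
\]
For any $\xi\in\R^3$ and $v\in\R$, with $e=x-\xi$, direct expansion gives the incremental energy identity that underlies~\cite{SV92}:
\begin{equation}\label{eq:energy}
e^T\big(F(x,u)-F(\xi,v)\big)=-D(e)^2+(u-v)(\xi_2x_1-\xi_1x_2).
\end{equation}
We use Barbalat's lemma~\cite{Khalil} in two forms. A Lipschitz function in $L^1$ or $L^2$ tends to zero. If a function has a finite limit and a Lipschitz derivative, then the derivative tends to zero.

The first lemma replaces the state bounds assumed in~\cite{CCR20}. Part (a) is of the same kind as the input-to-state stability result of~\cite{RC23}.

\begin{lem}[Boundedness and Positivity]\label{lem:struct}
(a) There is a constant $B$, depending only on the circuit, such that $\limsup_{t\to\infty}|x(t)|\le B$ for every solution of~\eqref{eq:plant} with measurable $u(t)\in[0,1]$.

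(b) Along every solution of \eqref{eq:plant}, \eqref{eq:relay}, \eqref{eq:adapt} there is a time $t_0$ such that $x_2(t)>0$ for all $t\ge t_0$.
\end{lem}
\begin{proof}
(a) The form $\En(x)-\epsilon x_1x_3$ is positive definite for small $\epsilon>0$. Its derivative along~\eqref{eq:plant} is a linear function of $x$ plus
\[
-D(x)^2-\frac{\epsilon x_1^2}{C_L}+\frac{\epsilon x_1x_3}{R_LC_L}-\frac{\epsilon x_3(ux_2-x_3)}{L}.
\]
For small $\epsilon$ this is negative definite, uniformly in $u\in[0,1]$. The claim follows. In particular, every solution $x$ is bounded and Lipschitz in time.

(b) Suppose that $x_2(t)<0$ for all $t$, and put $e=(x_1+E_L/R_L,x_2,x_3)$. Then
\[
\frac{d}{dt}\En(e)=\frac{E_L}{R_L}ux_2+\frac{x_2(E-x_2)}{R}-\frac{x_3^2}{R_L}\le-\frac{x_3^2}{R_L}.
\]
By Barbalat's lemma $x_3\to0$ and $\dot x_3\to0$, so $x_1\to-E_L/R_L<0$. Hence eventually $C_H\dot x_2\ge E/R$, a contradiction. Therefore $x_2(t_1)\ge0$ for some $t_1$. Since $u\sigma\ge0$, we have $ux_1\le ukx_2$, and so
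\[
C_H\dot x_2\ge E/R-(1/R+uk)x_2 .
\]
This linear differential inequality gives $x_2(t)>0$ for all $t>t_1$.
\end{proof}

\begin{lem}[Reaching]\label{lem:reach}
Let $F(x^*,u^*)=0$, with $0<u^*<1$, $x_2^*>0$ and $x_1^*=k^*x_2^*$. There are $\delta,\omega>0$ such that $\frac{d}{dt}|\sigma|\le-\omega$ whenever $\sigma\ne0$ and $|x-x^*|+|k-k^*|+|\dot k|<\delta$.
\end{lem}
\begin{proof}
From $\dot\sigma=\dot kx_2+k\dot x_2-\dot x_1$ we obtain
\[
\dot\sigma=-(u-u^*)\,x_2^*\left(\frac1L+\frac{k^{*2}}{C_H}\right)+O\big(|x-x^*|+|k-k^*|+|\dot k|\big).
\]
For $\sigma\neq0$, the factor $u-u^*$ has the sign of $\sigma$ and modulus at least $\min\{u^*,1-u^*\}$.
\end{proof}

\subsection{Low-Level Control}
For current control the adaptive law of~\cite{CCR20} is~\eqref{eq:adapt} with
\begin{equation}\label{eq:g1}
w(x)=g_1(x):=\gamma_1(\bar x_1-x_1).
\end{equation}
We first locate the equilibrium. Put
\[
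x_3^*=E_L+R_L\bar x_1,\qquad A=E-R\bar x_1,\qquad \varphi(y)=y(E-y)-R\bar x_1x_3^* .
\]
Condition~\eqref{eq:feas} says exactly that $0<x_3^*<A$. Hence $\varphi(x_3^*)=x_3^*(A-x_3^*)>0$, and $x_3^*$ lies strictly between the two roots of $\varphi$. Let $x_2^*$ be the larger root, and set
\[
x_1^*=\bar x_1,\qquad k^*=\bar x_1/x_2^*,\qquad u^*=x_3^*/x_2^* .
\]
Then $F(x^*,u^*)=0$, $0<u^*<1$, $x_2^*>E/2$ and $x_2^*=E-Ru^*\bar x_1$.

\begin{thm}[Global Adaptive Current Control]\label{thm:current}
Consider the closed loop \eqref{eq:plant}, \eqref{eq:relay}, \eqref{eq:adapt}, \eqref{eq:g1}. Let $\bar x_1$ satisfy~\eqref{eq:feas}, and let $k^*$ be an interior point of $\K$ (for instance, $\K=\R$).
\begin{enumerate}
\item[(i)] For every $\gamma_1>0$, the equilibrium $(x^*,k^*)$ is locally exponentially stable. Solutions starting near it reach $\Sm$ in finite time and stay there.
\item[(ii)] If $\bar x_1\ge0$, then for every $\gamma_1>0$ the equilibrium is globally asymptotically stable on $\R^3\times\K$. Every solution stays on $\Sm$ after a finite time and converges exponentially.
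\item[(iii)] If $\bar x_1<0$ and $\K=\R$, then for all sufficiently large $\gamma_1$ there is a nonconstant periodic solution, which passes within $O(\gamma_1^{-1/2})$ of the equilibrium.
\end{enumerate}
In particular, for $\K=\R$ the equilibrium is globally asymptotically stable at every gain if and only if $\bar x_1\ge0$.
\end{thm}

\begin{proof}
\textbf{Part (i).} Near the equilibrium $\dot k=\gamma_1(\bar x_1-x_1)$ is small and the velocity is bounded. By Lemma~\ref{lem:reach}, a solution starting at a small distance $\delta_0$ reaches $\Sm$ in time $O(\delta_0)$, at distance $O(\delta_0)$, and cannot leave $\Sm$ while it is near the equilibrium. On $\Sm$ we have $ux_1=kux_2=k(L\dot x_1+x_3)$, so the motion obeys the smooth equations
\begin{equation}\label{eq:sliding}
\begin{aligned}
\dot k&=\gamma_1(\bar x_1-kx_2),\\
(C_H+Lk^2)\dot x_2&=(E-x_2)/R-k(Lx_2\dot k+x_3),\\
C_L\dot x_3&=kx_2-(x_3-E_L)/R_L .
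\end{aligned}
\end{equation}
Let $m=C_H+Lk^{*2}$ and $\tau=R_LC_L$. The eigenvalues of the linearisation are the roots of
\begin{equation}\label{eq:char}
\det\begin{bmatrix}
\lambda+\gamma_1x_2^*&\gamma_1k^*&0\\
Lx_1^*\lambda+x_3^*&m\lambda+1/R&k^*\\
-R_Lx_2^*&-R_Lk^*&1+\tau\lambda
\end{bmatrix}
=(m\lambda^2+b\lambda+c)(1+\tau\lambda)+R_Lk^{*2}\lambda .
\end{equation}
Here $b=1/R+\gamma_1C_Hx_2^*>0$ and, since $k^*x_3^*=(E-x_2^*)/R$, also $c=\gamma_1(2x_2^*-E)/R>0$. The cubic has positive coefficients, and $(m+b\tau)(b+c\tau+R_Lk^{*2})>m\tau c$. It is therefore Hurwitz, which proves (i).

\medskip
\textbf{Part (ii).} By (i), it suffices to show that every solution converges to $(x^*,k^*)$. Fix a solution. By Lemma~\ref{lem:struct}, after a shift of time, $x_2>0$ for all $t\ge0$. Since $\bar x_1\ge0$, we have $x_2^*\in[A,E]$, while the smaller root of $\varphi$ is less than $x_3^*<A$. Thus
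\begin{equation}\label{eq:sign}
\operatorname{sign}\varphi(y)=\operatorname{sign}(x_2^*-y)\qquad\text{for }y\in[A,E].
\end{equation}

\emph{Step 1: the comparison state.} With $k(t)$ taken from the given solution, let $y$ solve
\begin{equation}\label{eq:virtual}
C_H\dot y=\frac{E-y}{R}-h\bar x_1,\qquad h\in H(s),\qquad s=ky-\bar x_1,\qquad y(0)=x_2^* .
\end{equation}
This is the HV bus as it would behave if the inductor current were exactly $\bar x_1$. The inclusion is upper semicontinuous, with compact convex values and linear growth, so it has a solution on $[0,\infty)$~\cite{Fil88}. The function $h$ is measurable: for $\bar x_1>0$ it is determined by $\dot y$, and for $\bar x_1=0$ we take the indicator of $\{s>0\}$.

We claim that $y$ stays in the closed interval
\[
Y=\{y\in[A,E]:\ \bar x_1/y\in\K\},
\]
which contains $x_2^*$. Indeed, $\dot y>0$ for $y<A$ and $\dot y<0$ for $y>E$, so $y$ stays in $[A,E]$. At points of $[A,E]$ to the left of $Y$ we have $\bar x_1/y>k^+$, hence $h=0$ and $\dot y\ge0$. At points to the right of $Y$ we have $\bar x_1/y<k^-$, hence $h=1$ and $\dot y\le0$. The claim follows.

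\emph{Step 2: the energy of the error.} Let $\xi=(\bar x_1,y,x_3^*)$, $e=x-\xi$ and $f=hy-x_3^*$. Then $F(\xi,h)-Q\dot\xi=(f,0,0)^T$ and $yx_1-\bar x_1x_2=x_2s-y\sigma$. By~\eqref{eq:energy},
\[
\frac{d}{dt}\En(e)=-D(e)^2-y\,(u-h)\sigma-x_2\,(h-u)s+fe_1 .
\]
Since $u\in H(\sigma)$ and $h\in[0,1]$, we have $(u-h)\sigma\ge0$. In the same way $(h-u)s\ge0$. Both $y$ and $x_2$ are positive, so
\begin{equation}\label{eq:dE}
\frac{d}{dt}\En(e)\le-D(e)^2+fe_1 .
\end{equation}

\emph{Step 3: the saturation.} We show that
\begin{equation}\label{eq:proj}
f\dot k\le-\gamma_1fe_1 .
\end{equation}
Equality holds unless $k=k^+$ and $e_1<0$, or $k=k^-$ and $e_1>0$. In those cases $\dot k=0$. So it suffices to show that $f\ge0$ almost everywhere on $\{k=k^+\}$ and $f\le0$ almost everywhere on $\{k=k^-\}$.

Since $y\in Y$, we have $s\ge0$ on the first set and $s\le0$ on the second. If $s>0$ then $f=y-x_3^*>0$, and if $s<0$ then $f=-x_3^*<0$. If $s=0$ and $k=k^\pm$, then $\bar x_1>0$, for otherwise $k^\pm=0=k^*$. Thus $y$ equals the constant $\bar x_1/k^\pm$, and $\dot y=0$ at almost all such times. Equation~\eqref{eq:virtual} then gives $R\bar x_1f=\varphi(y)$. By~\eqref{eq:sign} this has the sign of $x_2^*-\bar x_1/k^\pm$, which is the sign of $k^\pm-k^*$. This proves~\eqref{eq:proj}.

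\emph{Step 4: a potential for the integrator.} With $s_+=\max\{s,0\}$, define
\[
P(k,y)=s_+-x_3^*k+\frac{y-E\ln(y/E)}{R}.
\]
Because $0<x_3^*/y<1$, we have $s_+\ge(x_3^*/y)s=x_3^*k-x_3^*\bar x_1/y$. Hence $P$ is bounded below on $\R\times[A,E]$. Moreover $\frac{d}{dt}s_+=h\dot s$, since $\dot s=0$ almost everywhere on $\{s=0\}$. Using $hky=s_++h\bar x_1$ and~\eqref{eq:virtual}, we get
\[
\dot P=f\dot k+\frac{\dot y}{y}\left(hky-\frac{E-y}{R}\right)
=f\dot k+\frac{s_+\dot y}{y}-\frac{C_H\dot y^2}{y}.
\]
If $s>0$, then $h=1$ and $C_H\dot y=(A-y)/R\le0$. So $s_+\dot y\le0$ at all times. Together with \eqref{eq:dE} and \eqref{eq:proj}, this gives
\begin{equation}\label{eq:key}
\frac{d}{dt}\left(\En(e)+\frac{P(k,y)}{\gamma_1}\right)\le-\frac{e_2^2}{R}-\frac{e_3^2}{R_L}-\frac{C_H}{\gamma_1E}\,\dot y^2 .
\end{equation}

\emph{Step 5: convergence.} By~\eqref{eq:key}, $e_2$, $e_3$ and $\dot y$ belong to $L^2$. Since $e$ is Lipschitz, $e_2,e_3\to0$. As $C_L\dot e_3=e_1-e_3/R_L$ is Lipschitz, also $e_1\to0$, and therefore $\dot k\to0$. By the Cauchy--Schwarz inequality the oscillation of $y$ on $[t,t+1]$ tends to zero, and so does that of $x_2=y+e_2$.

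Let $\bar u(t)=\int_t^{t+1}u$. Integrating the first two equations of~\eqref{eq:plant} over $[t,t+1]$ yields
\[
\bar u(t)y(t)-x_3^*\to0,\qquad \frac{E-y(t)}{R}-\bar u(t)\bar x_1\to0 .
\]
Hence $\varphi(y(t))\to0$. By~\eqref{eq:sign}, $y\to x_2^*$, so $x\to x^*$ and $\bar u\to u^*\in(0,1)$. For large $t$ the continuous function $\sigma$ must then vanish somewhere in $[t,t+1]$, since otherwise $\bar u(t)\in\{0,1\}$. At these zeros $k=x_1/x_2$, which tends to $k^*$. As $\dot k\to0$, we conclude that $k\to k^*$. This proves (ii).

\medskip
\textbf{Part (iii).} We apply averaging to a return map. Put
\[
\epsilon=\gamma_1^{-1/2},\qquad t=\epsilon\theta,\qquad x_1=\bar x_1+\epsilon a,\qquad r=\sigma/x_2=k-x_1/x_2,\qquad p=ux_2-x_3 ,
\]
and work with $(x_2,x_3)$ near $(x_2^*,x_3^*)$, so that $x_2>x_3>0$ and $u\in H(r)$. With primes denoting $d/d\theta$,
\begin{align*}
r'&=-a-\frac{\epsilon p}{Lx_2}+\frac{x_1x_2'}{x_2^2},& La'&=p,\\
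C_Hx_2'&=\epsilon\left(\frac{E-x_2}{R}-ux_1\right),& C_Lx_3'&=\epsilon\left(\epsilon a-\frac{x_3-x_3^*}{R_L}\right).
\end{align*}
For each $u\in\{0,1\}$ this field is smooth in the state and in $\epsilon$, including at $\epsilon=0$.

For $\epsilon=0$ the voltages are constant. Starting from $r=0$, $a=a_0>0$, the solution follows a parabolic arc in $r<0$ for a time $T_0=2La_0/x_3$ and reaches $r=0$, $a=-a_0$. It then follows a parabolic arc in $r>0$ for a time $T_1=2La_0/(x_2-x_3)$ and returns to its starting point. At each of the two crossings, both fields are transversal to $r=0$ and point to the same side. Hence, for small $\epsilon$, the return map $\Phi_\epsilon$ of the section $\{r=0,\ a>0\}$ is locally defined and smooth in the state and in $\epsilon$, and $\Phi_0$ is the identity. We can thus write $\Phi_\epsilon=\mathrm{id}+\epsilon\Psi^\epsilon$ with $\Psi^\epsilon$ jointly smooth. By the implicit function theorem, it suffices to find a nondegenerate zero of $\Psi=\Psi^0$.

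Let $J=\frac12La^2+pr$, which is continuous across $r=0$, and use $(J,x_2,x_3)$ as coordinates on the section. With $T=T_0+T_1$ we have $T_1/T=x_3/x_2$, so
\[
\Psi_2=\frac{T}{C_H}\left(\frac{E-x_2}{R}-\frac{\bar x_1x_3}{x_2}\right),\qquad
\Psi_3=\frac{T}{\tau}(x_3^*-x_3).
\]
Both vanish at $(x_2^*,x_3^*)$ for every $a_0$. There $\partial\Psi_3/\partial x_2=0$, $\partial\Psi_3/\partial x_3<0$ and, as $\bar x_1<0$, $\partial\Psi_2/\partial x_2<0$. The Jacobian of $\Psi$ is therefore triangular at such points, and we only need a simple zero of $a_0\mapsto\Psi_1$ with $(x_2,x_3)=(x_2^*,x_3^*)$.

From these initial voltages, $x_2'=-\epsilon k^*p/C_H+O(\epsilon^2)$ and $x_3'=O(\epsilon^2)$ during one turn. Let $\Delta=x_2^*-x_3^*$. On each arc,
\[
J'=p(a+r')+r(ux_2'-x_3')
=\frac{\epsilon}{C_H}\left(-\frac{mp^2}{Lx_2^*}-k^*\Delta\,r_+\right)+O(\epsilon^2).
\]
Along the unperturbed orbit,
\[
\int p^2\,d\theta=x_3^{*2}T_0+\Delta^2T_1=2La_0x_2^*,\qquad
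\int r_+\,d\theta=\frac23\,T_1\,\frac{La_0^2}{2\Delta}=\frac{2L^2a_0^3}{3\Delta^2}.
\]
Consequently
\[
\Psi_1=-\frac{2a_0}{C_H}\left(m+\frac{k^*L^2a_0^2}{3\Delta}\right).
\]
Since $k^*<0$, this has a simple zero at $a_0^2=3m\Delta/(L^2|k^*|)$. So $\Phi_\epsilon$ has a fixed point for all small $\epsilon>0$, and it gives a nonconstant periodic solution. At the fixed point $x-x^*=O(\epsilon)$ and $k=x_1/x_2=k^*+O(\epsilon)$. This proves (iii).
\end{proof}

\begin{rem}[Role of the comparison state]
Adding the integral of a relay to a quadratic energy is the classical Lur'e--Postnikov construction~\cite{Khalil}, and comparing the values of a monotone nonlinearity at two arguments is the idea behind the Zames--Falb multipliers~\cite{ZF68}. Those results concern a linear plant. The auxiliary system~\eqref{eq:virtual} is what lets both ideas work for the bilinear plant~\eqref{eq:plant} without any estimate of cross terms. The sign of $\bar x_1$ is what gives $s_+\dot y\le0$.
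\end{rem}

We turn to generator current limitation, for which~\cite{CCR20} integrates
\[
g_2(x):=\gamma_2(x_2-\bar x_2).
\]
No result for all gains is possible here, because a large $\gamma_2$ can make the equilibrium unstable (Remark~\ref{rem:gain}). As in the theory of slow integral action~\cite{DL85,SP21,LW23}, we compare the state with the steady state that corresponds to a frozen $k$. From now on this is denoted by $\xi(k)$:
\[
\xi_2=\frac{E-RE_Lk}{N},\qquad \xi_3=\frac{E_L+R_LEk}{N},\qquad \xi_1=k\xi_2,\qquad N=1+RR_Lk^2 .
\]
It satisfies $\xi_2=E-Rk\xi_3$ and $\xi_3=E_L+R_L\xi_1$, so $F(\xi,\xi_3/\xi_2)=0$ when $\xi_2\neq0$. Differentiation with respect to $k$, denoted by a prime, gives
\begin{equation}\label{eq:dxi}
\xi_1'=\frac{2\xi_2-E}{N},\qquad \xi_2'=-\frac{R(2\xi_3-E_L)}{N},\qquad \xi_3'=R_L\xi_1' .
\end{equation}
For a compact $\K$ define
\begin{gather*}
K=\max_\K|k|,\qquad d=\min_\K\min\{\xi_3,\ \xi_2-\xi_3\},\qquad \ell=L\max_\K|\xi_1'|,\\
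M=\max_\K\left[R(Lk\xi_1'+C_H\xi_2')^2+R_L(C_L\xi_3')^2\right]^{1/2}>0 .
\end{gather*}
To cover the supervisor as well, we allow any function $g$ such that, for some $\gamma_1,\gamma_2\ge0$ and $c_0>0$,
\begin{align}
|g(x)-g(\tilde x)|&\le\max\{\gamma_1|x_1-\tilde x_1|,\ \gamma_2|x_2-\tilde x_2|\}&&\text{for all }x,\tilde x,\label{eq:lip}\\
g(\xi(k))-g(\xi(\tilde k))&\le-c_0(k-\tilde k)&&\text{for }k>\tilde k\text{ in }\K.\label{eq:mono}
\end{align}
Let $k^*$ now denote the zero of $g\circ\xi$ in $\K$. If there is none, let $k^*=k^+$ when $g\circ\xi>0$ and $k^*=k^-$ when $g\circ\xi<0$. Put $x^*=\xi(k^*)$, and let $\sat_\rho$ be the projection onto $[-\rho,\rho]$, with $\rho>0$.

\begin{thm}[Global Stability with Bounded Adaptation]\label{thm:bounded}
Consider the closed loop \eqref{eq:plant}, \eqref{eq:relay}, \eqref{eq:adapt}, with $\K$ compact and $d>0$. Let $g$ satisfy \eqref{eq:lip} and \eqref{eq:mono}. Suppose that either
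\begin{enumerate}
\item[(a)] $w=\sat_\rho\circ\, g$, where
\begin{equation}\label{eq:cond}
\mu:=M\sqrt R\,\max\{\gamma_1K,\gamma_2\}<1,\qquad \rho\,(\ell+\gamma_1M^2)<d;
\end{equation}
\item[(b)] or $w=\epsilon g$, where $\epsilon>0$ is below a threshold that does not depend on the initial state.
\end{enumerate}
Then $(x^*,k^*)$ is globally asymptotically stable on $\R^3\times\K$. Every solution stays on $\Sm$ after a finite time and converges exponentially.
\end{thm}

\begin{proof}
(a) Let $e=x-\xi(k)$, $v=\xi_3/\xi_2\in(0,1)$ and $D=D(e)$. Then $\sigma=ke_2-e_1$ and $\xi_2x_1-\xi_1x_2=-\xi_2\sigma$. The relay gives $(u-v)\xi_2\sigma\ge d|\sigma|$. By the Cauchy--Schwarz inequality,
\[
|e^TQ\xi'|=\left|-L\xi_1'\sigma+(Lk\xi_1'+C_H\xi_2')e_2+C_L\xi_3'e_3\right|\le\ell|\sigma|+MD .
\]
Since $|\dot k|\le\rho$, identity~\eqref{eq:energy} yields
\begin{equation}\label{eq:dE2}
\frac{d}{dt}\En(e)\le-D^2-(d-\rho\ell)|\sigma|+MD|\dot k| .
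\end{equation}

Let $G(k)=w(\xi(k))$ and $U(k)=-\int_{k^*}^kG$. The function $G$ is nonincreasing. By~\eqref{eq:mono} and compactness, $G(k)(k-k^*)\le-c_1(k-k^*)^2$ on $\K$ for some $c_1>0$. Hence
\begin{equation}\label{eq:U}
\tfrac12c_1(k-k^*)^2\le U(k)\le|k-k^*|\,|G(k)|\le G(k)^2/c_1 .
\end{equation}
By~\eqref{eq:lip}, together with $|e_1|\le K|e_2|+|\sigma|$ and $|e_2|\le\sqrt R\,D$,
\begin{equation}\label{eq:wG}
|w(x)-G(k)|\le\mu D/M+\gamma_1|\sigma| .
\end{equation}
As $\dot k$ equals either $w(x)$ or $0$, we have $w(x)\dot k=\dot k^2$. Therefore
\[
\dot U=-\dot k^2+(w(x)-G(k))\dot k\le-\dot k^2+\mu D|\dot k|/M+\gamma_1\rho|\sigma| .
\]
Put $W=\En(e)+M^2U$. Combining the last inequality with~\eqref{eq:dE2} and using $2MD|\dot k|\le D^2+M^2\dot k^2$, we obtain
\begin{equation}\label{eq:dW}
\dot W\le-\frac{1-\mu}{2}\left(D^2+M^2\dot k^2\right)-\left(d-\rho(\ell+\gamma_1M^2)\right)|\sigma|
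\end{equation}
on all of $\R^3\times\K$. By~\eqref{eq:U}, $W$ is bounded below by a positive multiple of $|x-x^*|^2+(k-k^*)^2$. It is continuous and vanishes at the equilibrium, which is therefore stable.

By~\eqref{eq:dW}, $e_2,e_3\in L^2$ and $\sigma\in L^1$. These functions are Lipschitz, so they tend to zero. Then $e\to0$, and $w(x)-G(k)\to0$ by~\eqref{eq:wG}. Fix $\delta>0$. At all late times with $|k-k^*|\ge\delta$, the value $w(x)$ points from $k$ towards $k^*$ and has modulus at least $c_1\delta/2$, and $\Pi$ does not alter it. Hence $k\to k^*$.

Near the equilibrium, either $k=k^*$ and $U=0$, or $k$ is interior to $\K$ and $\dot k=w(x)$. In both cases \eqref{eq:U}, \eqref{eq:wG} and $e_1=ke_2-\sigma$ give $W\le C(D^2+\dot k^2+|\sigma|)$ for a constant $C$. By~\eqref{eq:dW}, $W$ decays exponentially.

Finally, if $G(k^*)=0$, then $\dot k\to0$. If $G(k^*)\ne0$, then $k^*$ is an endpoint of $\K$ and $G(k^*)$ points out of $\K$. As $w(x)\to G(k^*)$, in this case $k\equiv k^*$ after a finite time. In both cases Lemma~\ref{lem:reach} gives $\sigma\equiv0$ after a finite time.

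(b) Fix $\rho>0$ with $\rho\ell<d$. For small $\epsilon$, the function $\epsilon g$ satisfies the hypotheses of (a) with the constants $\epsilon\gamma_1$, $\epsilon\gamma_2$, and $|\epsilon g|\le\rho$ on the ball $|x|\le B+1$, with $B$ from Lemma~\ref{lem:struct}. In this ball the loops with and without $\sat_\rho$ coincide. Every solution eventually stays in the ball, and $|x^*|\le B$ because $x^*$ is a constant solution of~\eqref{eq:plant}. The claim follows from (a).
\end{proof}

\begin{rem}[Voltage control and discharging]\label{rem:appl}
Call a compact $\K$ \emph{admissible} if
\[
\xi_2>\max\{\xi_3,\ E/2\}\quad\text{and}\quad\xi_3>E_L/2\qquad\text{on }\K .
\]
Every small interval around $0$ is admissible, since $\xi(0)=(0,E,E_L)$. On an admissible interval $d>0$, and \eqref{eq:dxi} gives $\xi_1'>0>\xi_2'$. Theorem~\ref{thm:bounded} then applies to $g=g_2$, with $\gamma_1=0$, and gives $x_2\to\bar x_2$ from every initial state whenever $\bar x_2\in\xi_2(\K)$. Case (b) is the saturated voltage controller of~\cite{CCR20}, unchanged, with a small gain.

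For a feasible $\bar x_1<0$, the slope $k^*$ of Theorem~\ref{thm:current} lies in $(-E_L/(R_LE),0)$, because $\xi_3(k^*)=x_3^*>0$. On that interval $0<\xi_3<E_L<E<\xi_2$. So Theorem~\ref{thm:bounded} applies to $g=g_1$, with $\gamma_2=0$, on any compact subinterval containing $k^*$. Thus saturation and a small gain give global stability for every feasible discharging reference.
\end{rem}

\begin{rem}[Adaptation gain]\label{rem:gain}
Let $w=g_2$ near an equilibrium with $k^*$ interior to $\K$. The first row of the matrix in~\eqref{eq:char} becomes $(\lambda,-\gamma_2,0)$, and the determinant becomes
\[
\lambda\left[(m\lambda+1/R)(1+\tau\lambda)+R_Lk^{*2}\right]+\gamma_2\left[(Lx_1^*\lambda+x_3^*)(1+\tau\lambda)+R_Lx_1^*\right].
\]
Its leading coefficient is positive. The coefficient of $\lambda$ is negative when
\begin{equation}\label{eq:unstable}
\gamma_2\,(-Lx_1^*-\tau x_3^*)>1/R+R_Lk^{*2}.
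\end{equation}
There is then a root with positive real part, and the equilibrium is unstable.
\end{rem}

\subsection{High-Level Control}
When both low-level loops are globally stable, the ROA test of~\cite{CCR20} is always passed. This alone does not exclude endless switching between the modes. We therefore replace the hysteresis automaton with a minimum selector, a standard device in process control~\cite{AH06}:
\begin{equation}\label{eq:selector}
w(x)=\sat_\rho\big(\min\{\gamma_1(\bar x_1-x_1),\ \gamma_2(x_2-\bar x_2)\}\big),\qquad\gamma_1,\gamma_2>0 .
\end{equation}
The unit is in charging mode when the first entry is the smaller, and in limiting mode otherwise. The second entry equals $\gamma_2R_H(I_{OL}-I_g)$, so it can be formed from the measured generator current, as in~\cite{CCR20}. The law uses no load estimate and no dwell time.

\begin{thm}[Global Supervised Control]\label{thm:super}
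Let $\K$ be admissible and let~\eqref{eq:cond} hold. Then the closed loop \eqref{eq:plant}, \eqref{eq:relay}, \eqref{eq:adapt}, \eqref{eq:selector} has a globally asymptotically stable equilibrium. Every solution stays on $\Sm$ after a finite time and converges exponentially.

Suppose also that $\bar x_1=\xi_1(k_c)$ for some $k_c\in\K$, and that $\xi_2(k^-)\ge\bar x_2$. If $\xi_2(k_c)\ge\bar x_2$ (no overload), then at the equilibrium $x_1=\bar x_1$ and $I_g\le I_{OL}$. Otherwise $I_g=I_{OL}$ and $x_1<\bar x_1$.
\end{thm}
\begin{proof}
By Remark~\ref{rem:appl}, $g_1$ and $g_2$ satisfy \eqref{eq:lip} and \eqref{eq:mono} with a common $c_0$. Both properties pass to $g=\min\{g_1,g_2\}$, so Theorem~\ref{thm:bounded}(a) gives the first part. If $\xi_2(k_c)\ge\bar x_2$, then $g(\xi(k_c))=0$ and $k^*=k_c$. Otherwise $g(\xi(k_c))<0\le g(\xi(k^-))$, so $k^*$ is a zero of $g\circ\xi$ in $[k^-,k_c)$. There $g_1>0$, and hence $g_2=0$.
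\end{proof}

\section{Numerical evaluation of the conditions}\label{sec:num}
The data of~\cite{CCR20} are listed in Table~\ref{tab:data}. All numbers in this section are in SI units.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccccccc}
\hline
$E_H$&$R_H$&$C_H$&$L$&$E_L$&$R_L$&$C_L$&$\bar x_1$&$I_{OL}$&$\gamma_1$&$\gamma_2$\\
\hline
$270$&$0.1$&$8\cdot10^{-4}$&$0.01$&$28$&$0.1$&$4\cdot10^{-4}$&$10$&$16$&$4$&$4$\\
\hline
\end{tabular}
\caption{Circuit and controller data from~\cite{CCR20}.}\label{tab:data}
\end{table}

\subsection{Battery charging}
For every load $R_D\ge1$ we have $245.4<E<270$ and $R<0.1$, so $\bar x_1=10$ is feasible. By Theorem~\ref{thm:current} with $\K=\R$, the ROA of the charging mode is the whole state space, for $\gamma_1=4$ and for any other positive gain.

\subsection{Supervised operation}
Take $\K=[-0.1,0.1]$ and any $R_D\ge1$. On $\K$ we have $1\le N\le1.0001$, and therefore
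\[
245\le\xi_2\le E+0.28,\qquad 25.29\le\xi_3\le30.7,\qquad 0<\xi_1'\le270.56,\qquad|\xi_2'|\le3.34 .
\]
So $\K$ is admissible, $d\ge25.29$, $\ell\le2.71$ and
\[
M^2\le0.1\,(0.27056+0.00268)^2+0.1\,(0.01083)^2<0.0075 .
\]
Hence~\eqref{eq:cond} holds for all these loads as soon as
\[
\gamma_1\le360,\qquad\gamma_2\le36,\qquad\rho\,(2.71+0.0075\,\gamma_1)\le25.2 .
\]
In particular it holds for the gains of Table~\ref{tab:data} with $\rho=9$.

The loads simulated in~\cite{CCR20} satisfy $R_D\ge15$. For them $\bar x_1\in\xi_1(\K)$ and
\[
\xi_2(-0.1)=E+0.1R\,\xi_3(-0.1)>268.45>268.4=\bar x_2,
\]
so all of Theorem~\ref{thm:super} applies. After any finite sequence of steps among these loads, the state converges to the operating point required by the last load. This includes the step from $17\,\Omega$ to $15\,\Omega$, for which the ROA estimates of~\cite{CCR20} call for raising $I_{OL}$ temporarily to $17.5$\,A.

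The bound on $\gamma_2$ is close to the best one valid for all loads. For $R_D=14.5$ the equilibrium is in limiting mode, with $x_1^*\approx-26.59$, $x_3^*\approx25.34$ and $k^*\approx-0.0991$. The threshold in~\eqref{eq:unstable} is then about $38.0$, so the equilibrium is unstable for $\gamma_2\ge39$.

\section{Conclusions}\label{sec:concl}
The adaptive current controller of~\cite{CCR20} reaches any feasible charging current from every initial state and at every gain, with no knowledge of the circuit. With an unsaturated integrator, this property fails for every discharging reference. With limits on the range and the rate of the adaptive parameter, two explicit inequalities give global stability of generator current limitation and of a minimum-selector supervisor.

The analysis assumes ideal switching and a resistive load that is eventually constant. It does not cover executions of the original hysteresis automaton with infinitely many switches. Nor does it certify the $5$\,s overload recovery time required in~\cite{CCR20}.

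\end{document}
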